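# The price of finite-sample validity: sharp calibration rates for efficient inferential models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martin and Williams showed that an inferential model (IM) can be valid at every sample size and also asymptotically efficient. With nuisance parameters, validity is bought with conservatism, and first-order theory cannot say how much of it is necessary. We determine the amount. For a smooth parametric model and an interest parameter of non-integer Hölder smoothness $\beta>1$, we construct an efficient IM that is valid for every $n$ on the whole parameter space. Its error probabilities fall short of their nominal values by $O\{n^{1-\beta}(\log n)^{-\beta}\}$. For typical interest parameters of this smoothness, no efficient method, valid or not, has a smaller order of calibration error. For one-sided probabilities, such as those of Bayesian, fiducial and confidence distributions, the optimal order is the square root of this one. A converse shows that higher-order one-sided accuracy forces smoothness. Finally, the conservatism disappears if the analyst may, with about the same small probability, ask for more data.

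## 1 Introduction

Basu (1977) described the elimination of nuisance parameters as "universally recognized as a major problem of statistics." Ideally, error probabilities would equal their nominal values whatever the nuisance parameter may be. This is possible only under special structure (Wijsman 1958; Linnik 1968; McCormack 2025), so most work has pursued approximate calibration. Examples are matching priors (Welch and Peers 1963), modified likelihood roots (Barndorff-Nielsen 1986) and the iterated bootstrap (Beran 1987; Hall and Martin 1988). That literature bounds the errors of particular methods from above. It does not guarantee the sign of the error at a given sample size, nor identify the best possible accuracy.

The inferential model (IM) framework of Martin and Liu (2013, 2015) insists on the sign: an error probability must never exceed its nominal value. Martin and Williams (2025) asked what this validity requirement costs, and their possibilistic Bernstein–von Mises theorem shows that it costs no efficiency to first order. With nuisance parameters, their IM obtains validity by maximizing over the nuisance space, which generally makes it conservative. Their theorem treats a version in which the maximum is restricted to a compact set. Other ways of reconciling validity with first-order efficiency appear in Berger and Boos (1994), Romano and Wolf (2000) and Martinez-Taboada and Ramdas (2026). Raner (2026) and Wang and Liu (2026) study the optimality of valid IMs. None of these results says how conservative a valid and efficient IM has to be.

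This paper answers that question. For an interest parameter of Hölder smoothness $\beta>1$, put
$$
r_n=n^{1/2}(n\log n)^{-\beta/2}.
$$
Theorem 1 constructs an efficient IM that is valid without any compactness restriction and whose conservatism is $O(r_n^2)$. It also gives a confidence distribution with calibration error $O(r_n)$. Theorem 2 shows that both rates are optimal, logarithms included, among all procedures with a Gaussian limit. Theorem 3 is a converse for each individual interest parameter. Theorem 4 shows that $r_n^2$ is also, essentially, the least probability with which an exactly calibrated and efficient procedure must take extra observations.

The closest earlier results are the following. Hirano and Porter (2012) rule out asymptotically quantile-unbiased estimation of non-differentiable functionals. Shimodaira (2008) uses Fourier analysis to study approximately unbiased tests of nearly flat boundaries in a Gaussian model. Hall and Jing (1995) study worst-case coverage error for a nonparametric mean. We know of no earlier matching upper and lower bounds on calibration error in general parametric models.

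The proofs borrow three ideas. Gaining a logarithm by estimating a trigonometric or polynomial approximant goes back to Lepski et al. (1999); see also Cai and Low (2011). Lower bounds by counting sign patterns come from approximation theory (Warren 1968; Maiorov and Ratsaby 1999). The successive corrections in Theorem 4 follow the Bernoulli factory of Keane and O'Brien (1994), whose running time was related to smoothness by Holtz et al. (2011).

## 2 Background

### 2.1 Inferential models

Let $X^n=(X_1,\dots,X_n)$ be iid from $\mathsf P_\theta$, where $\theta$ lies in an open set $\mathbb T\subseteq\mathbb R^D$ and $D\ge2$. Interest is in a real-valued feature $f(\theta)$. Write $\mathbb T_f=\{\theta:\nabla f(\theta)\ne0\}$. All procedures may use auxiliary randomization.

A marginal possibilistic IM is specified by a data-dependent contour $\pi_n:\mathbb R\to[0,1]$ with supremum 1. The plausibility of a hypothesis $A\subseteq\mathbb R$ is $\sup_{\phi\in A}\pi_n(\phi)$. The IM is *valid* if
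$$
\mathsf P_\theta\{\pi_n(f(\theta))\le\alpha\}\le\alpha\qquad\text{for all }\theta\in\mathbb T,\ \alpha\in[0,1]. \tag{1}
$$
A Bayesian, fiducial or bootstrap analysis instead returns a data-dependent distribution function $H_n$ for the feature.

**Definition 1.** For $q_n=\pi_n$ or $q_n=H_n$, the *calibration gap* on $K\subseteq\mathbb T$ is
$$
\delta(q_n,K)=\sup_{\theta\in K}\ \sup_{\alpha\in[0,1]}\bigl|\mathsf P_\theta\{q_n(f(\theta))\le\alpha\}-\alpha\bigr|.
$$

For a valid IM, the gap is the largest slack in (1), that is, the largest over-coverage of the regions $\{\phi:\pi_n(\phi)>\alpha\}$. For $H_n$, it is the largest coverage error of its one-sided limits.

### 2.2 Efficiency

Let $G$ be the standard normal distribution function and $\zeta$ a standard normal variable. The standard Gaussian possibility contour is $\gamma(z)=2G(-|z|)$. With $\dot\ell_\theta$ the score and $I_\theta$ the Fisher information, put
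$$
\psi_\theta=\nabla f(\theta)^\top I_\theta^{-1}\dot\ell_\theta,\qquad \sigma_\theta^2=\mathsf E_\theta\psi_\theta^2,\qquad \hat\phi_n=f(\theta)+\frac1n\sum_{i=1}^n\psi_\theta(X_i).
$$
The IM is *efficient at* $\theta\in\mathbb T_f$ if
$$
\sup_{\phi\in\mathbb R}\bigl|\pi_n(\phi)-\gamma\{n^{1/2}(\phi-\hat\phi_n)/\sigma_\theta\}\bigr|\to0\quad\text{in }\mathsf P_\theta\text{-probability}. \tag{2}
$$
This is the limit in Theorem 2 of Martin and Williams (2025), required here uniformly over all $\phi$. Efficiency of $H_n$ is defined in the same way, with $G$ in place of $\gamma$. The lower bounds need less than efficiency.

**Definition 2.** The contours $\pi_n$ have a *Gaussian limit* at $\theta\in\mathbb T_f$ if there is $c>0$ such that, for every $u\in\mathbb R^D$,
$$
\pi_n(f(\theta))\to\gamma\{\zeta-c\,u^\top\nabla f(\theta)\}\quad\text{in distribution under }\mathsf P_{\theta+u/\sqrt n}.
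$$
For $H_n$, replace $\gamma$ by $G$.

By Le Cam's third lemma, efficiency implies a Gaussian limit with $c=1/\sigma_\theta$. Some such requirement is needed, since a uniform random number that ignores the data has gap zero.

## 3 The price of validity

### 3.1 Preview

A heuristic explains the rate. Take $X_i\sim\mathsf N_2(\theta,I)$ and $f(\theta)=\theta_2-h(\theta_1)$. Taking the expectation of a function of the sample mean damps an oscillation of frequency $\omega$ by the factor $\exp(-\omega^2/2n)$. A statistic of polynomial size can therefore follow $h$ only up to frequencies of order $(n\log n)^{1/2}$. The remainder of a $\beta$-smooth function has size $(n\log n)^{-\beta/2}$, or $r_n$ standard errors. A shift of $r_n$ changes one-sided Gaussian probabilities by order $r_n$ and two-sided ones by order $r_n^2$.

A proof of the upper bound must remove every other source of error, in a general model and without losing efficiency. A proof of the lower bound must handle arbitrary procedures, which need not estimate $h$ at all.

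### 3.2 Regularity conditions

Let $s_\theta$ be the square root of the density of $\mathsf P_\theta$ with respect to a $\sigma$-finite measure $\nu$.

- **(A1)** The map $\theta\mapsto s_\theta$ from $\mathbb T$ to $L_2(\nu)$ is infinitely differentiable, and every $I_\theta$ is non-singular.
- **(A2)** For every $\theta_0\in\mathbb T$ and $\eta>0$, there are tests of $\theta_0$ against $\{\theta:|\theta-\theta_0|\ge\eta\}$ whose two error probabilities tend to zero, uniformly over the alternative.

Condition (A2) is the testing condition of the Bayesian Bernstein–von Mises theorem (van der Vaart 1998, Theorem 10.1). Both conditions hold in minimal regular exponential families. The data may be discrete.

For non-integer $\beta>1$, call $f$ *$\beta$-smooth* if its derivatives of order $\lfloor\beta\rfloor$ exist and are locally Hölder continuous with exponent $\beta-\lfloor\beta\rfloor$. The corresponding Hölder norm is called the $C^\beta$ norm.

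### 3.3 Main results

**Theorem 1 (Attainable rate).** *Assume (A1) and (A2), and let $f$ be $\beta$-smooth. There are unimodal contours $\pi_n$ and continuous distribution functions $H_n$ such that:*

*(a) $\pi_n$ satisfies (1) for every $n$;*

*(b) $\pi_n$ and $H_n$ are efficient at every $\theta\in\mathbb T_f$;*

*(c) for every compact $K\subset\mathbb T_f$,*
$$
\delta(\pi_n,K)=O(r_n^2)\qquad\text{and}\qquad\delta(H_n,K)=O(r_n).
$$

Special features, such as a normal mean, admit exact pivots, so no lower bound can hold for every $f$. The next theorem gives one for almost every member of a small random perturbation of any given feature.

**Theorem 2 (Optimality).** *Assume (A1). Let $f_0$ be $\beta$-smooth and let $K\subset\mathbb T_{f_0}$ be a closed ball. There is a random function $h$, of arbitrarily small $C^\beta$ norm, such that almost surely the feature $f=f_0-h$ has the following properties.*

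*(a) Every sequence of contours with a Gaussian limit at each point of $K$ satisfies*
$$
\liminf_{n\to\infty} r_n^{-2}\,\delta(\pi_n,K)>0.
$$

*(b) Every sequence of distribution functions with a Gaussian limit at each point of $K$ satisfies*
$$
\liminf_{n\to\infty} r_n^{-1}\,\delta(H_n,K)>0.
$$

The feature is fixed as $n$ grows, and the procedures may use full knowledge of it. They need not be valid. For one-sided calibration there is also a converse that applies to each feature separately.

**Theorem 3 (Accuracy forces smoothness).** *Assume (A1), let $f$ be continuously differentiable, and let $\theta_0=(x_0,y_0)\in\mathbb T_f$. Order the coordinates so that $\partial f/\partial y\ne0$ at $\theta_0$, and write the level set of $f$ through $\theta_0$ locally as a graph $y=y(x)$, $x\in\mathbb R^{D-1}$. Suppose that $H_n$ has a Gaussian limit at $\theta_0$, and that*
$$
\delta(H_n,K)=O(n^{-(\beta-1)/2})
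$$
*for some real $\beta>1$ and some compact neighborhood $K$ of $\theta_0$. Then, for every $\beta'<\beta$, there is a polynomial $P$ with $y(x)=P(x)+O(|x-x_0|^{\beta'})$ as $x\to x_0$.*

The proofs are in Appendix A.

### 3.4 Take-home message

For the features in Theorem 2, a valid and efficient IM must be strictly conservative, and the least possible conservatism has order
$$
r_n^2=n^{1-\beta}(\log n)^{-\beta}.
$$
The lower bound also covers contours that are not valid. Thus *requiring every calibration error to fall on the safe side, at every sample size, costs nothing in the order of that error*. The error comes from the nuisance parameter, and validity only fixes its sign. Part (b) places a corresponding limit on every prior, fiducial construction, likelihood adjustment and bootstrap iteration that has a Gaussian limit.

### 3.5 Illustrations

*Example 1.* Consider the median lethal dose $f(\theta)=-\theta_1/\theta_2$ in logistic regression with intercept $\theta_1$ and slope $\theta_2\neq0$. Let the doses be drawn from a known non-degenerate distribution on finitely many non-negative integers.

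The power function of any test is a ratio of polynomials in $(e^{\theta_1},e^{\theta_2})$. For irrational $\phi$, the functions $e^{(j-i\phi)\theta_2}$ with integer $i,j$ are linearly independent. Hence a power function that is constant on $\{f=\phi\}$ is constant everywhere (compare McCormack 2025, Theorem 3). No efficient IM can therefore be exactly calibrated. But $f$ is infinitely differentiable, so for every $k$ Theorem 1 gives a valid and efficient IM with gap $O(n^{-k})$.

*Example 2.* In a two-parameter model satisfying (A1) and (A2), let $f(\theta)=(|\theta_1|^\beta+|\theta_2|^\beta)^{1/\beta}$ with non-integer $\beta>1$, and suppose that $(0,1)\in\mathbb T$ and $(0,0)\notin\mathbb T$. Near $(0,1)$, the level set is $y=(1-|x|^\beta)^{1/\beta}$, which has no polynomial expansion of order above $\beta$. By Theorems 1 and 3, the best exponent of $n^{-1}$ in the one-sided calibration error near that point is exactly $(\beta-1)/2$.

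### 3.6 Technical remarks

*Remark 1 (Form of the construction).* With probability tending to one, the IM of Theorem 1 is a Gaussian contour centered at a slightly jittered one-step estimator, raised by a small constant. With probability about $1/\log n$, it instead uses half of the data to tailor the distribution of the jitter. This rare branch over-corrects, so that the errors of the two branches cancel.

*Remark 2 (Scope).* Theorem 1 establishes what is attainable and is not proposed as a practical algorithm. Its constants depend on the model and the feature and have not been optimized. Its contour is vacuous until the sample is large enough to locate $\theta$.

## 4 Exact calibration with a random sample size

Stein (1945) showed that a second stage of sampling can eliminate an unknown normal variance exactly. Further sampling eliminates the nuisance parameter in all the models considered here, and it is rarely needed. Call an IM *exact* if its contour at $f(\theta)$ is uniformly distributed on $[0,1]$ under every $\mathsf P_\theta$. For a sequential IM, efficiency still means (2), with $\hat\phi_n$ based on the first $n$ observations.

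**Theorem 4.** *Assume the conditions of Theorem 1, with $\mathbb T_f=\mathbb T$. Let $m_n$ be positive integers with $m_n\to\infty$, arbitrarily slowly, and $m_nr_n^2\to0$. There are exact sequential IMs, with almost surely finite sample sizes $N\ge n$, that are efficient at every $\theta$ and satisfy*
$$
\sup_{\theta\in K}\mathsf P_\theta(N>n)=O(m_nr_n^2)\quad\text{for every compact }K\subset\mathbb T.
$$
*Conversely, for $f$ and $K$ as in Theorem 2, all exact sequential IMs that are efficient on $K$ satisfy*
$$
\liminf_{n\to\infty}r_n^{-2}\sup_{\theta\in K}\mathsf P_\theta(N>n)>0.
$$

So the same price can be paid in over-coverage or in the chance of having to collect more data. The theorem makes no claim about the expected number of extra observations.

## 5 Conclusion

The possibilistic Bernstein–von Mises theorem shows that validity is free to first order. The results here identify the cost that remains when there are nuisance parameters. It is governed by the smoothness of the interest parameter, and giving up validity does not reduce its order.

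Some questions remain. For analytic features, Theorem 1 beats every power of $n$, but the exact rate is not determined. Theorem 3 concerns one-sided calibration, and we have not proved a feature-by-feature converse for contours. It would also be useful to know whether a simple non-randomized method attains the optimal rate for continuous data.

## Appendix A: Technical details

Throughout, put
$$
\kappa=\frac{\min(1,\beta-1)}{4(\beta+D+2)}.
$$
The notation $\tilde O$ means $O$ up to a fixed power of $\log n$. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$.

### A.1 Proof of Theorem 1

Put $w=n^{-1/2+\kappa}$ and $\varepsilon=1/\log n$. Let $\chi$ denote a smooth radial function, in whichever dimension is needed, that equals 1 on the unit ball and 0 outside the ball of radius 2.

**Step 1: localization.** Fix $\theta_0\in\mathbb T_f$. For a bounded $\mathbb R^D$-valued statistic $T$, the map $\mu(\theta)=\int Ts_\theta^2\,d\nu$ is infinitely differentiable, with derivative $\mathsf E_\theta(T\dot\ell_\theta^\top)$. Take for $T$ a truncated and rescaled version of $\dot\ell_{\theta_0}$. We can then arrange that $|T|\le1$ and that $\mu$ is a diffeomorphism on a neighborhood of a closed ball $B\subset\mathbb T_f$ centered at $\theta_0$.

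By (A2) and continuity, some test with a fixed number of observations accepts with probability at least $3/4$ on an open neighborhood $U\subset B$ of $\theta_0$, and at most $1/4$ outside $B$. Choose countably many such *charts* $(T_j,B_j,U_j)$ so that the $U_j$ cover $\mathbb T_f$.

Use the first $n_0=\lceil n^{1-\kappa}\rceil$ observations as a pilot sample. For chart $j$, run its test on disjoint groups of pilot observations and take a majority vote. Let $\tilde\theta_j\in B_j$ minimize the distance between $\mu_j(\tilde\theta_j)$ and the pilot mean of $T_j$. By Hoeffding's inequality there is $n_j\ge j$ such that, for $n\ge n_j$, each of these events has probability at most $2^{-j}n^{-\beta}$:

- the vote accepts, when $\theta\notin B_j$;
- the vote rejects, when $\theta\in U_j$;
- $|\mu_j(\theta)-\mu_j(\tilde\theta_j)|>w$, when $\theta\in B_j$.

Enlarge $n_j$ so that the large-$n$ statements in Steps 2–5 hold for chart $j$ whenever $n\ge n_j$.

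Select the smallest $j\ge1$ with $n_j\le n$ whose vote accepts, if there is one. When a chart is selected, call the pilot *good* if $\theta\in B_j$ and $|\mu_j(\theta)-\mu_j(\tilde\theta_j)|\le w$, and *bad* otherwise. Then
$$
\mathsf P_\theta(\text{bad pilot})\le n^{-\beta}\quad\text{for all }\theta\in\mathbb T\text{ and all }n. \tag{3}
$$
For $\theta\in U_1\cup\dots\cup U_k$ and $n\ge\max_{1\le j\le k}n_j$, we also have
$$
\mathsf P_\theta(\text{good pilot, with selected chart }j\le k)\ge1-2n^{-\beta}. \tag{4}
$$

In Steps 2–5 we condition on the pilot and drop the index $j$. Bounds on statistics hold for all data. Bounds involving $\theta$ hold uniformly over the pairs $(\theta,\tilde\theta)$ for which the pilot is good. For such pairs, $|\theta-\tilde\theta|=O(w)$.

**Step 2: a bounded influence function.** Let $\psi^c$ be $\psi_{\tilde\theta}$ clipped to $[-\log n,\log n]$. The map
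$$
\vartheta\mapsto\psi_\vartheta s_\vartheta=2\nabla f(\vartheta)^\top I_\vartheta^{-1}\dot s_\vartheta
$$
is continuous into $L_2(\nu)$. By Dini's theorem, $\|(|\psi_\vartheta s_\vartheta|-Ms_\vartheta)_+\|\to0$ uniformly on $B$ as $M\to\infty$. Hence $\|(\psi^c-\psi_{\tilde\theta})s_{\tilde\theta}\|=o(1)$.

Define $\psi=\psi^c+v^\top T+v_0$, choosing $v$ and $v_0$ so that $\vartheta\mapsto\mathsf E_\vartheta\psi$ has the same value and gradient as $f$ at $\tilde\theta$. Since $\mathsf E_{\tilde\theta}(\psi_{\tilde\theta}\dot\ell_{\tilde\theta})=\nabla f(\tilde\theta)$, we have $v=o(1)$ and $\|\psi\|_\infty=O(\log n)$. Put $\sigma^2=\operatorname{Var}_{\tilde\theta}\psi$. As $\|s_\theta-s_{\tilde\theta}\|=O(w)$,
$$
\operatorname{Var}_\theta(\psi-\psi_\theta)=o(1),\qquad\sigma=\sigma_\theta+o(1),\qquad\operatorname{Var}_\theta\psi-\sigma^2=\tilde O(w). \tag{5}
$$

Let $N_1=n-n_0$ and $N_2=\lfloor N_1/2\rfloor$. Write $\bar\psi_N$ for the mean of $\psi$ over the first $N$ non-pilot observations. The last $N_1-N_2$ observations form the *reserve*. Divide it into blocks of equal size $m\asymp n$. The number of blocks is fixed, depends only on $\beta$ and $D$, and is large enough that each use of an estimator below can be given its own blocks.

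**Step 3: estimating the bias.** Let $b(\theta)=f(\theta)-\mathsf E_\theta\psi$. We construct a reserve statistic $\hat b$ with
$$
|\hat b|\le n^{-1/2-\kappa},\qquad \mathsf E_\theta\hat b-b(\theta)=O\{(n\log n)^{-\beta/2}\}. \tag{6}
$$

Use $\Delta=\mu(\theta)-\tilde\mu$ as a coordinate, where $\tilde\mu=\mu(\tilde\theta)$. In this coordinate, $f$ has bounded $C^\beta$ norm near zero, and each derivative of $\mathsf E_\theta\psi$ is $O(\log n)$. Expand the first to degree $\lfloor\beta\rfloor$ and the second to degree $\lceil\beta\rceil$. This gives
$$
b(\theta)=P(\Delta)+R(\Delta)+\tilde O(w^{\beta+1}).
$$
Here $R$ is the Taylor remainder of $f$, and $P$ is a polynomial with $O(\log n)$ coefficients and no constant or linear term.

A coordinate of $\Delta$ is estimated with negligible bias by the corresponding block mean of $T-\tilde\mu$, clipped to $[-2w,2w]$. Multiplying such estimators from different blocks gives an estimator of $P(\Delta)$ that is $\tilde O(w^2)$ and has negligible bias.

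Next let $R_w(\Delta)=R(\Delta)\chi(\Delta/w)$. The derivatives of $R$ of order $k\le\lfloor\beta\rfloor$ are $O(|\Delta|^{\beta-k})$, so $R_w$ has bounded $C^\beta$ norm. Write $R_w(\Delta)=\int\hat R_w(\omega)e^{i\omega^\top\Delta}d\omega$, where $\hat R_w=O(w^{\beta+D})$. Put
$$
\Omega=(\kappa m\log n/8)^{1/2},\qquad A(\omega)=\hat R_w(\omega)\chi(\omega/\Omega).
$$
Multiplication by $\chi(\omega/\Omega)$ corresponds to convolution, at scale $1/\Omega$, with a Schwartz kernel whose integral is 1 and whose other moments vanish. Therefore
$$
\int A(\omega)e^{i\omega^\top\Delta}d\omega=R_w(\Delta)+O(\Omega^{-\beta}),\qquad\int|A|=\tilde O(n^{-\beta/2+(\beta+D)\kappa}).
$$
From one block, compute
$$
\operatorname{Re}\int A(\omega)\prod_{l=1}^m\Bigl[1+\frac{i\omega^\top\{T(X_l)-\tilde\mu\}}{m}\Bigr]d\omega.
$$
For $|\omega|\le2\Omega$, the product has modulus at most $\exp(8\Omega^2/m)=n^\kappa$. Its expectation is
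$$
(1+i\omega^\top\Delta/m)^m=e^{i\omega^\top\Delta}+\tilde O(n^{-1+2\kappa}).
$$

Let $\hat b$ be the sum of this statistic and the estimator of $P(\Delta)$. Its size is $\tilde O(w^2+n^{-\beta/2+(\beta+D+1)\kappa})$. Its bias is
$$
O(\Omega^{-\beta})+\tilde O(w^{\beta+1}+n^{-\beta/2-1+(\beta+D+2)\kappa}).
$$
The choice of $\kappa$ now gives (6).

**Step 4: the errors to be cancelled.** Put $\eta=\{\mathsf E_\theta\hat b-b(\theta)\}/\sigma$, so that $n^{1/2}\eta=O(r_n)$. For $N\in\{N_1,N_2\}$, let $S_N=N^{1/2}\{\bar\psi_N-f(\theta)\}/\sigma$.

The cumulant generating function of $\psi/\sigma$ is analytic and bounded on a complex disc with radius of order $1/\log n$. Fix an integer $J\ge2\beta+4$. For $|t|\le\log^2n$, Taylor expansion gives
$$
\mathsf E_\theta e^{itS_N}=\exp\bigl\{itN^{1/2}\eta-t^2/2+p_N(t)+O(|t|n^{-\beta-1})\bigr\}, \tag{7}
$$
where $p_N(t)=\sum_{k=1}^Ja_{N,k}(it)^k$ and
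$$
a_{N,1}=-\frac{N^{1/2}\mathsf E_\theta\hat b}{\sigma},\qquad a_{N,2}=\frac{\operatorname{Var}_\theta\psi-\sigma^2}{2\sigma^2},\qquad a_{N,k}=\frac{\operatorname{cum}_k(\psi)}{k!\,\sigma^kN^{k/2-1}}\quad(k\ge3).
$$

Each $a_{N,k}$ has a reserve estimator that is $O(n^{-\kappa})$ and has negligible bias:

- For $k=1$, use (6).
- For $k=2$, estimate the variance by averaging $\{\psi(X)-\psi(X')\}^2/2$ over disjoint pairs. Clip the resulting estimator of $a_{N,2}$ at $\pm n^{-\kappa}$. By (5) and Hoeffding's inequality, the clipping has negligible effect on the mean.
- For $k\ge3$, the cumulant is a polynomial in the moments, so it has an unbiased $\tilde O(1)$ estimator based on $k$ observations.

We also need to estimate $a_0=(N_1^{1/2}-N_2^{1/2})\eta$. With $\bar\psi'$ a block mean, use
$$
(N_1^{1/2}-N_2^{1/2})(\hat b+\bar\psi'-\phi)/\sigma,\quad\text{clipped at }\pm\log^2n.
$$
This is $O(n^{1/2})$-Lipschitz in $\phi$. At $\phi=f(\theta)$ its bias is negligible, by (6) and Hoeffding's inequality.

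Fix an integer $L>(\beta+2)/\kappa$ and let $E_L(z)=\sum_{l=0}^Lz^l/l!$. Define
$$
\Psi(t)=E_L\{-p_{N_2}(t)\}\Bigl[1-\frac{1-\varepsilon}{\varepsilon}E_L(ita_0)\bigl\{E_L(p_{N_1}(t))-1\bigr\}\Bigr]=1+\sum_{k\ge1}c_k(it)^k. \tag{8}
$$
The sum has a fixed number of terms. Each $c_k$ is a real polynomial in $a_0$ and the $a_{N,l}$, with $O(\log n)$ coefficients, and each of its monomials contains at least one $a_{N,l}$.

Replace every factor by an independent copy of its estimator. This gives statistics $\hat c_k(\phi)=\tilde O(n^{-\kappa})$ that are $\tilde O(n^{1/2-\kappa})$-Lipschitz in $\phi$. At $\phi=f(\theta)$ they estimate $c_k$ with negligible bias.

**Step 5: the pivot.** Let $\mathrm{He}_k$ be the probabilists' Hermite polynomials, and put
$$
F_\phi(z)=G(z)-G'(z)\,\chi(z/\log n)\sum_{k\ge1}\hat c_k(\phi)\,\varepsilon^{-k}\,\mathrm{He}_{k-1}(z).
$$
Uniformly in $z$, we have $F_\phi'(z)=G'(z)\{1+\tilde O(n^{-\kappa})\}$. So $F_\phi$ is a distribution function for large $n$.

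With $\zeta$ independent of the data, let $V(\phi)=F_\phi^{-1}\{G(\zeta)\}$. Implicit differentiation gives $\partial V/\partial\hat c_k=\tilde O(1)$, so $V$ is $o(n^{1/2})$-Lipschitz in $\phi$. Using one independent coin for all $\phi$, define
$$
(1+\varepsilon^2)^{1/2}Z_n(\phi)=\begin{cases}N_1^{1/2}(\phi-\bar\psi_{N_1})/\sigma-\varepsilon\zeta&\text{with probability }1-\varepsilon,\\[2pt] N_2^{1/2}(\phi-\bar\psi_{N_2})/\sigma-\varepsilon V(\phi)&\text{with probability }\varepsilon.\end{cases}
$$
For large $n$, the map $Z_n$ is an increasing homeomorphism of $\mathbb R$.

We now find the law of $W=-(1+\varepsilon^2)^{1/2}Z_n(f(\theta))$. Deleting the cutoff $\chi$ from $F_\phi$ changes the corresponding measure negligibly in total variation. Moreover,
$$
(G'\mathrm{He}_{k-1})'=-G'\mathrm{He}_k,\qquad\int e^{itz}G'(z)\mathrm{He}_k(z)\,dz=(it)^ke^{-t^2/2}.
$$
The reserve is independent of $S_{N_2}$. So the law of $W$ is negligibly close in total variation to a signed measure of mass one with Fourier transform
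$$
e^{-\varepsilon^2t^2/2}\bigl\{(1-\varepsilon)\mathsf E_\theta e^{itS_{N_1}}+\varepsilon\Psi(t)\mathsf E_\theta e^{itS_{N_2}}\bigr\}. \tag{9}
$$

For $|t|\le\log^2n$, the arguments of $E_L$ in (8) are $\tilde O(|t|n^{-\kappa})$. Replacing $E_L$ by the exponential therefore changes $\Psi$ by $O(|t|n^{-\beta-1})$. On substituting (7), the terms involving $p_{N_1}$ and $p_{N_2}$ cancel, and (9) becomes
$$
e^{-(1+\varepsilon^2)t^2/2}\bigl\{(1-\varepsilon)e^{itN_1^{1/2}\eta}+\varepsilon e^{itN_2^{1/2}\eta}+O(|t|n^{-\beta-1})\bigr\}. \tag{10}
$$
For $|t|>\log^2n$, both (9) and the main term of (10) are bounded by $e^{-\varepsilon^2t^2/2}$ times a fixed polynomial in $|t|$. Their integrals over this range are negligible.

By Fourier inversion, the corresponding distribution functions differ by at most $(2\pi)^{-1}$ times the integral of the absolute difference of the transforms divided by $|t|$. Thus the distribution function of $Z_n(f(\theta))$ is uniformly within $O(n^{-\beta})$ of that of a mixture of two normal laws with variance one and means $O(r_n)$.

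Now $G(z-u)$ is Lipschitz in $u$, while $\mathsf P(|\zeta+u|\ge z)$ is even in $u$ and has a uniformly bounded second derivative. Also $n^{-\beta}=o(r_n^2)$. So there is a constant $C_j$ such that, conditionally on any good pilot that selects chart $j$, and for all $\alpha\in[0,1]$,
$$
\bigl|\mathsf P_\theta\{G(Z_n(f(\theta)))\le\alpha\}-\alpha\bigr|\le C_jr_n,\qquad\bigl|\mathsf P_\theta\{\gamma(Z_n(f(\theta)))\le\alpha\}-\alpha\bigr|\le C_jr_n^2. \tag{11}
$$

**Step 6: conclusion.** If no chart is selected, set $\pi_n\equiv1$ and $H_n=G$. If chart $j$ is selected, set
$$
\pi_n(\phi)=\min\bigl\{1,\ \gamma(Z_n(\phi))+C_jr_n^2+n^{-\beta}\bigr\},\qquad H_n(\phi)=G(Z_n(\phi)).
$$

Let $\alpha<1$. If $\alpha\le n^{-\beta}$, the event $\{\pi_n(f(\theta))\le\alpha\}$ is empty. Otherwise, (11) bounds its probability given a good pilot by $\alpha-n^{-\beta}$. Adding (3) proves (a).

A compact subset of $\mathbb T_f$ is covered by finitely many $U_j$, so (4) and (11) prove (c).

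Finally, with probability tending to one the pilot is good and the first branch is used. By (5), (6) and $n_0=o(n)$, we have $\bar\psi_{N_1}=\hat\phi_n+o_{\mathsf P}(n^{-1/2})$ and $\sigma\to\sigma_\theta$ in probability. This proves (b). $\square$

### A.2 Two lemmas

The first lemma limits how quickly a power function can vary.

**Lemma 1.** *Assume (A1), and fix a compact $K\subset\mathbb T$ and an integer $k\ge1$. There are $c,C>0$ with the following property. For every $n$, every $\theta_*\in K$ and every test based on $X^n$, with power function $\rho$, there is a polynomial $\tilde\rho$ with real coefficients such that*
$$
|\tilde\rho(v)|\le e^{Cn|v|^2}\qquad(v\in\mathbb C^D,\ |v|\le1),
$$
$$
|\rho(\theta_*+v)-\tilde\rho(v)|\le(1+C|v|^{k+1})^n-1\qquad(v\in\mathbb R^D,\ |v|\le c).
$$
*The derivatives of $\rho$ of order $k$ are $O(n^{k/2})$, uniformly over $K$ and over tests.*

*Proof.* Let $\tilde s_v$ be the Taylor polynomial of $v\mapsto s_{\theta_*+v}$ of degree $k$. For a test function $0\le\tau\le1$, put
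$$
\tilde\rho(v)=\int\tau(x^n)\prod_{i=1}^n\tilde s_v(x_i)^2\,d\nu^n.
$$
Since $s_{\theta_*}$ is orthogonal to its first derivatives, $\|\tilde s_v\|^2\le1+C|v|^2$ for complex $v$ with $|v|\le1$. This gives the first bound.

For real $v$, we have $\|\tilde s_v^2-s_{\theta_*+v}^2\|_{L_1}\le C|v|^{k+1}$. Expanding the product gives the second bound.

The function $\rho$ is infinitely differentiable by (A1). By the second bound, its derivatives of order $k$ at $\theta_*$ equal those of $\tilde\rho$ at zero. Cauchy's estimate on a polydisc with radius of order $n^{-1/2}$ finishes the proof. $\square$

The second lemma says that a small linear space of polynomials cannot vanish at many random points without being small near most of them.

**Lemma 2.** *Given an integer $J\ge1$ and $C>0$, there are an integer $k$ and a constant $C'$ with the following property. Let $M\ge8$. Let $\mathcal V$ be a linear space, of dimension at most $M/8$, of $M$-tuples $(P_1,\dots,P_M)$ of real univariate polynomials of degree at most $J$. Let $t_1,\dots,t_M\in[0,1]$ be independent, with densities bounded by $C$. Then, with probability at least $1-e^{-M}$, every tuple in $\mathcal V$ satisfies*
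$$
\max_{|t-t_l|\le1/k}|P_l(t)|\le C'|P_l(t_l)|
$$
*for more than half of the indices $l$.*

*Proof.* Use the grid points $i/k$, $-1\le i\le k+1$. Call a closed grid interval *marked for $l$* if the vector of signs of $(P_l,P_l',\dots,P_l^{(J)})$ differs at its two endpoints. Signs take the values $-1$, $0$ and $1$.

A marked interval contains a root of one of these polynomials that is not identically zero. There are at most $J(J+1)/2$ such roots, so at most $J(J+1)$ intervals are marked for each $l$.

On an unmarked interval, every derivative has constant sign. This follows by downward induction: if $P_l^{(i+1)}$ has constant sign, then $P_l^{(i)}$ is monotone, and it has the same sign at both endpoints.

The marks are determined by the signs of $N=M(k+3)(J+1)$ linear functionals on $\mathcal V$. By the lemma of Sauer (1972), $N$ linear functionals on a space of dimension at most $v$, where $1\le v\le N$, have at most $(eN/v)^v$ positivity patterns. Counting positivity and negativity patterns separately, there are at most $\{8e(k+3)(J+1)\}^{M/4}$ systems of marks.

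For a fixed system, $t_l$ lies within $1/k$ of an interval marked for $l$ with probability at most $3CJ(J+1)/k$. For large $k$, the probability that this happens for at least $M/2$ indices, in some system, is at most
$$
\{8e(k+3)(J+1)\}^{M/4}\;2^M\;\{3CJ(J+1)/k\}^{M/2}\le e^{-M}.
$$

For every other index, $P_l$ is monotone and of constant sign on $[t_l-1/k,t_l+1/k]$. Consider the polynomials of degree at most $J$ that are non-negative and monotone on $[-1,1]$, with maximum 1 there. They form a compact set. None vanishes at 0, since it would then vanish on half of the interval. Their values at 0 are therefore bounded below, and rescaling gives $C'$. $\square$

### A.3 Proof of Theorem 2

**Step 1: the perturbation.** Put $d=D-1$ and write $\theta=(x,y)\in\mathbb R^d\times\mathbb R$. Order the coordinates so that $\partial f_0/\partial y\ne0$ at the center of $K$, and let $\phi_0$ be the value of $f_0$ there. Near that point, the equation $f_0(x,y)=\phi$ has a $\beta$-smooth solution $y=Y(x,\phi)$, with $|\partial Y/\partial\phi|$ bounded above and away from zero.

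Choose a small dyadic cube $Q\subset\mathbb R^d$ in this neighborhood. Let $\mathcal N_j$ be the set of centers of its dyadic subcubes of side $2^{-j}$. Let $g$ be smooth and supported in $(-1/2,1/2)^d$, with $g(0)=1$. Define
$$
h(x)=\epsilon\sum_j2^{-j\beta}\sum_{z\in\mathcal N_j}\xi_{j,z}\,g\{2^j(x-z)\},
$$
where the $\xi_{j,z}$ are independent and uniform on $[-1,1]$.

The derivatives of order $k$ of the $j$th level are $O(\epsilon2^{j(k-\beta)})$. To bound the Hölder quotient at $x,x'$, split the sum where $2^{-j}\approx|x-x'|$. Since $\beta$ is not an integer, both parts are geometric series. So $h$ has $C^\beta$ norm $O(\epsilon)$ for all values of the coefficients.

For small $\epsilon$, we have $K\subset\mathbb T_f$, and the level set $\{f=\phi_0\}$ contains the graph of
$$
y(x)=Y\{x,\phi_0+h(x)\},\qquad x\in Q.
$$
This graph lies in the interior of $K$.

**Step 2: power functions lie near a small linear space.** For large $n$, partition $Q$ into equal dyadic *windows* with side between $\frac12(\log n/n)^{1/2}$ and $(\log n/n)^{1/2}$. Choose $j$ so that
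$$
C_*(n\log n)^{1/2}\le2^j<2C_*(n\log n)^{1/2},
$$
where $C_*$ will be fixed shortly. Each window contains $M\ge(C_*\log n/2)^d$ points of $\mathcal N_j$, which we call *nodes*.

Fix a window with center $x_*$, and condition on all coefficients outside level $j$. Let $\lambda(x)$ be the affine function tangent at $x_*$ to the graph obtained by setting the level-$j$ coefficients to zero. Its slope is uniformly bounded. Introduce coordinates
$$
u=n^{1/2}(x-x_*),\qquad t=n^{1/2}\{y-\lambda(x)\}.
$$
Over the window, the actual graph satisfies $|u|_\infty\le(\log n)^{1/2}$ and
$$
|t|=O\{n^{1/2}(\log n/n)^{\min(\beta,2)/2}+r_n\}=o(n^{-\kappa}).
$$

Apply Lemma 1 at $(x_*,\lambda(x_*))$ with $k>2\beta+2$. On the real region
$$
|u|_\infty\le(\log n)^{1/2},\qquad|t|\le n^{-\kappa}, \tag{12}
$$
any power function $\rho$ is within $O(n^{-\beta})$ of $\tilde\rho$. On the complex polydisc $|u|_\infty\le2(\log n)^{1/2}$, $|t|\le1$, we have $|\tilde\rho|\le n^{C_0}$ for a constant $C_0$.

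Truncate $\tilde\rho$ at degree $C_1\log n$ in each coordinate of $u$, and at degree $J$ in $t$. By Cauchy's estimates, the error on (12) is $O\{n^{C_0}(2^{-C_1\log n}+n^{-\kappa J})\}$. This is $O(n^{-\beta})$ for constants $C_1$ and $J$ that do not depend on $C_*$ or on the test.

The truncated polynomials lie in a linear space that contains the constants and has dimension at most $(J+1)(C_1\log n+1)^d$. Fix $C_*$ so large that this dimension is at most $M/8$ and that $M\ge(d+2)\log n$.

**Step 3: a bound for all tests at once.** Let $(u_l,t_l)$ be the points of the actual graph above the nodes of the window. Conditionally, the $t_l$ are independent, because each involves a different level-$j$ coefficient. Each lies in a fixed interval of length $O(r_n)$ and has density $O(1/r_n)$.

Rescale these intervals to $[0,1]$, and apply Lemma 2 to the restrictions $P(u_l,\cdot)$ of the polynomials from Step 2. Its conclusion fails with probability at most $n^{-d-2}$. There are $O(n^{d/2})$ windows. By the Borel–Cantelli lemma, the conclusion holds almost surely in every window for all large $n$.

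Fix such a realization of $h$. There are $c,C>0$ such that, for all large $n$ and every power function $\rho$, more than half of the nodes $z$ in each window satisfy
$$
\max_{|t|\le cr_n}\bigl|\rho\{z,y(z)+n^{-1/2}t\}-\tfrac12\bigr|\le C\Bigl[\sup_{x\in Q}\bigl|\rho\{x,y(x)\}-\tfrac12\bigr|+n^{-\beta}\Bigr]. \tag{13}
$$
This follows by applying Lemma 2 to the polynomial that approximates $\rho-\frac12$.

**Step 4: using the Gaussian limit.** For (a), let $\rho_n(\theta)=\mathsf P_\theta\{\pi_n(\phi_0)\le\frac12\}$ and $q=2$. For (b), let $\rho_n(\theta)=\mathsf P_\theta\{H_n(\phi_0)\le\frac12\}$ and $q=1$. In either case, the supremum in (13) is at most the calibration gap, which we denote by $\delta_n$.

For each $x\in Q$, the functions $t\mapsto\rho_n\{x,y(x)+n^{-1/2}t\}$ converge pointwise. For some $a=a(x)\ne0$, the limit is $\mathsf P\{|\zeta+at|\ge G^{-1}(3/4)\}$ in case (a), and $G(at)$ in case (b). Its $q$th derivative at zero is non-zero. By Lemma 1, the derivatives of each order are uniformly bounded, so they converge too. Hence
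$$
D_n(x)=n^{-q/2}\bigl|\partial_y^q\rho_n\{x,y(x)\}\bigr|
$$
has a positive limit at every $x\in Q$.

By Fatou's lemma, there is $c_0>0$ such that $\{D_n>2c_0\}$ fills at least three quarters of $Q$ for all large $n$. In some window, at least three quarters of the level-$j$ subcubes therefore meet this set. One of them has a center $z$ that satisfies (13).

Both $2^{-j}$ and $n^{-1/2}r_n$ are $o(n^{-1/2})$. So Lemma 1 gives $n^{-q/2}|\partial_y^q\rho_n|\ge c_0$ on the whole vertical segment in (13). Taking a $q$th difference shows that the left side of (13) is at least $c_0(cr_n)^q/4$. Thus
$$
c_0(cr_n)^q/4\le C(\delta_n+n^{-\beta}).
$$
Since $n^{-\beta}=o(r_n^2)$, both claims follow. The argument also applies along any subsequence on which the Gaussian limits hold. $\square$

### A.4 Proof of Theorem 3

Take $\theta_0=0$. It is enough to treat positive non-integer $\beta'$. Put
$$
F_n(u,t)=\mathsf P_{(u,t)/\sqrt n}\{H_n(f(0))\le\tfrac12\}-\tfrac12.
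$$
By Lemma 1, the derivatives of $F_n$ of each order are uniformly bounded. As in Step 4 above, the Gaussian limit implies that $|\partial_tF_n|$ is bounded away from zero on a fixed small ball about the origin, for all large $n$.

The function $y$ is Lipschitz near zero. So, for $|u|\le c$ with $c$ small, the rescaled graph $t=n^{1/2}y(n^{-1/2}u)$ lies in the concentric ball of half the radius. On this graph, $F_n=O(n^{-(\beta-1)/2})$. Hence $F_n(u,\cdot)$ has a unique zero $t_n(u)$ in the ball, at distance $O(n^{-(\beta-1)/2})$ from the graph. By implicit differentiation, the derivatives of $t_n$ of each order are uniformly bounded.

Expand $t_n$ to degree $k$. For $\eta\le cn^{-1/2}$, this gives a polynomial of degree at most $k$ that approximates $y$ on $\{|x|\le\eta\}$ with error
$$
O\{n^{-\beta/2}+n^{-1/2}(n^{1/2}\eta)^{k+1}\}.
$$
Take $n=\lceil\eta^{-2\beta'/\beta}\rceil$, so that $n^{1/2}\eta\asymp\eta^{1-\beta'/\beta}\to0$. For a large fixed $k$, the error is $O(\eta^{\beta'})$.

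Let $P_i$ be the polynomial obtained for $\eta=2^{-i}$. By equivalence of norms on polynomials of degree at most $k$, the degree-$l$ coefficients of $P_{i+1}-P_i$ are $O(2^{-i(\beta'-l)})$. For $l<\beta'$, the coefficients of $P_i$ therefore converge, with error of the same order. Their limits define a polynomial $P$. For $l>\beta'$, the coefficients of $P_i$ are $O(2^{i(l-\beta')})$. Consequently $P_i-P=O(2^{-i\beta'})$ on $\{|x|\le2^{-i}\}$, which proves the claim. $\square$

### A.5 Proof of Theorem 4

Fix $n$, write $m=m_n$, and divide $(0,1]$ into the bins $A_i=((i-1)/m,i/m]$. The procedure runs in stages. Each stage uses fresh data and either stops with a provisional contour or continues. Define the *deficits*
$$
d_k(\theta,i)=\frac1m-\mathsf P_\theta(\text{stop by stage }k,\text{ with provisional contour at }f(\theta)\text{ in }A_i).
$$
Their sum over $i$ is the probability of continuing beyond stage $k$. We arrange that each $d_k$ is continuous in $\theta$ and bounded below by a positive constant.

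**First stage.** Run the construction of Appendix A.1 on $n$ observations. If no chart is selected, continue. If chart $j$ is selected, stop with probability
$$
(1-2mC_jr_n^2-2mn^{-\beta})_+
$$
and report $\gamma\circ Z_n$.

If $2mn^{-\beta}\ge1$, then $d_1=1/m$. Otherwise, given a good pilot, (11) bounds the probability of stopping in any one bin by
$$
(1/m+2C_jr_n^2)(1-2mC_jr_n^2-2mn^{-\beta})_+\le1/m-2n^{-\beta}.
$$
With (3), this gives $d_1\ge n^{-\beta}$. By (4), the probability of continuing is $O(mr_n^2)$, uniformly on compact sets.

The deficit $d_1$ is continuous for three reasons: the model is continuous in total variation, $Z_n(\phi)$ is continuous in $\phi$, and its law given the data has no atoms.

**Later stages.** Given $d_k$, put $\bar d_k(\theta,i)=d_k(\theta,i)/\sum_ld_k(\theta,l)$. Run the construction on $n'$ fresh observations. If a chart $j\le k$ is selected, stop with probability $1/2$. In all other cases, continue. On stopping, report $R\circ\gamma\circ Z_{n'}$, where $R$ is the quantile function of the law that spreads mass $\bar d_k(\tilde\theta,i)$ uniformly over each $A_i$.

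Condition on a good pilot and on stopping. By (11) and uniform continuity on $B_1\cup\dots\cup B_k$, the probability of bin $i$ is $\bar d_k(\theta,i)+o(1)$, uniformly as $n'\to\infty$. By (3), the probability of a bad pilot tends to zero uniformly on $\mathbb T$. Since $\bar d_k$ is bounded below, we can choose $n'$ so that, given that this stage is reached:

- the probability of stopping in bin $i$ is at most $\frac34\bar d_k(\theta,i)$, for all $\theta$ and $i$;
- the probability of stopping is at least $1/4$ on $U_1\cup\dots\cup U_k$, by (4).

The first property gives $d_{k+1}\ge d_k/4$, and continuity follows as before. The second gives $\sum_id_k(\theta,i)\to0$ for every $\theta$. The procedure therefore stops almost surely, and every bin has probability exactly $1/m$.

**Final contour.** Draw one independent uniform variable $\xi$ on $(0,1)$, and replace each provisional value in $A_i$ by $(i-\xi)/m$. Keep the value 1 at the zero of the pivot, which equals $f(\theta)$ with probability zero. The result is an exact IM. It differs from the provisional contour by at most $1/m_n$, and the first stage stops with probability tending to one. Efficiency follows as in Theorem 1.

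**Converse.** Suppose that $\sup_K\mathsf P_\theta(N>n)=o(r_n^2)$ along a subsequence. Replace the contour by the constant 1 on the event $\{N>n\}$. This gives an IM based on $n$ observations. Along the subsequence it is efficient on $K$ and has gap $o(r_n^2)$. That contradicts the subsequence form of Theorem 2 proved in Appendix A.3. $\square$
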